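# The Price of Confidence in Aggregating Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ estimators of a Gaussian mean in $\mathbb R^n$ are computed from one observation. We want to combine them, using the same observation, so that with probability $1-\delta$ the squared error exceeds that of the best estimator by at most an additive price. For affine estimators and unit noise, the optimal price is known to be of order $\log(M/\delta)$. We study arbitrary estimators. We prove that the price is $o(n)$ if and only if $\delta\gg\log(Mn)/\sqrt n$, and we give a black-box algorithm that achieves this. For $e^{-o(n)}\le\delta\ll n^{-1/2}$ we find the exact asymptotic price, $(1-1/M+o(1))\,n$. For two estimators and a small fixed $\delta$, the price is at least of order $n^{2/3}$ and at most of order $n^{3/4}$. We do not close this last gap.

## 1 Introduction

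A learner often has several estimators of one signal and wants to do as well as the best of them. This is model selection aggregation [1, 2]. For a Gaussian mean with unit noise and $M$ fixed candidate vectors, $Q$-aggregation loses only $O(\log(M/\delta))$ in squared error, with probability $1-\delta$ [3]. In denoising, however, there is a single noisy signal, and both the candidates and their aggregate must be computed from it.

Most results on this dependence assume that the candidates are regular. Leung and Barron [4] treat projections. Dalalyan and Salmon [5] and Dai et al. [6] treat affine estimators. Bellec [7] asks whether dependence on the data raises the price above $\log(M/\delta)$, and proves that it does not for affine estimators of bounded operator norm. Bellec and Zhang [8] analyze selection by Stein's unbiased risk estimate among Lipschitz estimators, and Barnhard [9] treats parametric families under other regularity conditions.

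Less is known without regularity. Splitting the observation by adding noise [1, 10] allows arbitrary candidates, but it evaluates them on a noisier input. Ordentlich [11] combines two arbitrary denoisers on the binary symmetric channel, with vanishing excess *expected* loss per symbol. Neither approach compares the aggregate with the errors that the candidates actually make on the observed data. For arbitrary estimators, this leaves three parts of Bellec's question open.

- **Question 1.** *At which confidence levels can the price be negligible compared with $n$, the error of the raw observation?*
- **Question 2.** *What is the price at high confidence, for example at $\delta=1/n$?*
- **Question 3.** *Is the price still logarithmic if a constant failure probability is accepted?*

We answer Question 1 with a necessary and sufficient condition and Question 2 with the exact leading constant. The answer to Question 3 is no, and we bound the polynomial growth of the price from both sides.

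Several ingredients come from earlier work. The algorithm uses Gaussian splitting [1], exponential weights [4], and Ordentlich's observation that a small perturbation barely changes the law of the data [11]. Its small prior weight on new candidates resembles fixed share [12]. The lower bounds use random Gaussian channel codes near their decoding threshold [13, 14]. The upper bound at high confidence uses an identity related to those of Ghirlanda and Guerra [15] and to Talagrand's positivity principle (see [16]).

Section 2 gives the model, the algorithm and the theorems. Section 3 compares the regimes, and Section 4 concludes. The theorems are proved in the appendices.

## 2 Methodology

### 2.1 Aggregation Model

We observe $Y=\theta+\xi$, where $\theta\in\mathbb R^n$ is unknown and $\xi\sim N(0,I_n)$. For a known noise variance $\sigma^2$, all prices are multiplied by $\sigma^2$. Throughout, $M\ge2$, $0<\delta\le1/2$, and $|\cdot|$ is the Euclidean norm.

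The candidates are arbitrary Borel maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$. An *aggregate* $\hat f$ is any estimator, possibly randomized. It may depend on the entire functions $f_j$. Define the oracle loss and the excess loss by
$$
\ell_\theta(y)=\min_j|f_j(y)-\theta|^2,\qquad \mathcal E=|\hat f(Y)-\theta|^2-\ell_\theta(Y).
$$
Following [7], the price of aggregation is
$$
\mathcal P(n,M,\delta)=\sup_{f_1,\dots,f_M}\ \inf\Big\{x\ge0:\ \text{some }\hat f\text{ satisfies }\sup_\theta P_\theta(\mathcal E>x)\le\delta\Big\}.
$$
Our bounds depend on
$$
\rho=\frac{\log(M/\delta)}{\delta\sqrt n}.
$$

### 2.2 Aggregation along a Noising Path

The algorithm moves away from the observation in small Gaussian steps and then retraces them. On the way back, it uses each step as validation data to compare its current estimate with the candidates. Put
$$
\alpha=\frac\delta8,\qquad L'=\log\frac M\alpha,\qquad h=\frac{\sqrt{\delta L'}}{3n^{3/4}},\qquad K=\Big\lceil\frac1{h\sqrt n}\Big\rceil,
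$$
and let $\pi_0=1-\alpha$ and $\pi_1=\dots=\pi_M=\alpha/M$.

**Algorithm 1.** Set $G_0(y)=y$. Compute $G_{k+1}(y)$ recursively, with fresh randomness in every call.

1. Draw $Z\sim N(0,I_n)$. Put $y'=y+\sqrt h\,Z$ and $V=y'+(y-y')/h$.
2. Put $g_0=G_k(y')$ and $g_j=f_j(y')$ for $1\le j\le M$.
3. Form probability weights $w_j\propto\pi_j\exp(-h|V-g_j|^2/4)$ for $0\le j\le M$.
4. Let $G_{k+1}(y)$ be the projection of $\sum_jw_jg_j$ onto the ball of radius $2\sqrt n$ around $y$.

Return $\hat f(Y)=G_T(Y)$, where $T$ is uniform on $\{0,\dots,K-1\}$.

Each candidate is evaluated fewer than $K$ times. For fixed $\delta$, this is $O(n^{1/4})$ evaluations.

### 2.3 Asymptotic Analysis

The first theorem bounds the excess loss of this algorithm.

**Theorem 1 (Upper bound).** *If $\rho\le1$, then for all candidates and all $\theta$, Algorithm 1 satisfies*
$$
P_\theta\big(\mathcal E>38\,n\sqrt\rho\big)\le\delta .
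$$

*Proof.* See Appendix A.

The next theorem applies to every aggregate, whatever its computational cost.

**Theorem 2 (Lower bound).** *There are absolute constants $c,\delta_0,n_0>0$ such that, for $n\ge n_0$, $M\ge2$ and $\delta\le\delta_0$,*
$$
\mathcal P(n,M,\delta)\ge c\,n\min\{1,\rho^{2/3}\}.
$$

*Proof.* See Appendix B.

At high confidence we can identify the leading constant.

**Theorem 3 (Exact price at high confidence).**

*(a) If $32\log(n/\delta)\le n$, then*
$$
\mathcal P(n,M,\delta)\le\Big(1-\frac1M\Big)n+34\sqrt{n\log(n/\delta)} .
$$

*(b) Let $n\to\infty$, with any $M=M_n\ge2$ and with $\delta=\delta_n$ satisfying $\delta\sqrt n\to0$ and $\log(1/\delta)=o(n)$. Then*
$$
\mathcal P(n,M,\delta)=\Big(1-\frac1M+o(1)\Big)n .
$$
*The same formula holds if $\ell_\theta(Y)$ is multiplied by any constant $\kappa\ge1$ in the definition of $\mathcal E$.*

*Proof.* See Appendix C.

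### 2.4 Uncertainty Quantification

Theorems 1 and 2 determine the confidence levels at which the price per coordinate can vanish.

**Corollary 1.** *Let $n\to\infty$, with $M=M_n\ge2$ and $\delta=\delta_n\le\delta_0$. Then*
$$
\mathcal P(n,M,\delta)=o(n)\quad\Longleftrightarrow\quad\frac{\delta\sqrt n}{\log(Mn)}\to\infty .
$$
*Under this condition, Algorithm 1 has price $o(n)$.*

*Proof.* By Theorems 1 and 2, the price is $o(n)$ exactly when $\rho\to0$. If the displayed ratio diverges, then eventually $\log(M/\delta)\le\log(Mn)$, so $\rho\to0$.

Suppose instead that the ratio is at most $C$ along a subsequence. When $M\ge n$, we have $\log(M/\delta)\ge\frac12\log(Mn)$. When $M<n$, we have $\delta\le n^{-1/4}$ for large $n$, so $\log(M/\delta)\ge\frac14\log(Mn)$. In both cases $\rho\ge1/(4C)$. ∎

## 3 Results and Discussion

The table compares our results with the known ones. In the last three rows, $\delta\le\delta_0$.

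| Candidates | Regime | Price |
|---|---|---|
| Fixed vectors [3] | all $\delta$ | $O(\log(M/\delta))$ |
| Affine, bounded operator norm [7] | all $\delta$ | $O(\log(M/\delta))$ |
| Arbitrary | $\delta$ fixed, $\log M\le\sqrt n$ | $\Omega((n\log M)^{2/3})$ and $O(n^{3/4}\sqrt{\log M})$ |
| Arbitrary | $\delta\asymp\log(Mn)/\sqrt n$ | $\Theta(n)$ |
| Arbitrary | $e^{-o(n)}\le\delta\ll n^{-1/2}$ | $(1-1/M+o(1))\,n$ |

In the last regime, returning $Y$ has price at most $(1+o(1))n$. With two candidates, the best aggregate halves this. With a growing number of candidates, ignoring them is asymptotically minimax. Allowing a leading constant larger than one does not help.

The factor $\log n$ in Corollary 1 is necessary even for $M=2$. In our construction, a candidate may propose the true signal even though its posterior probability is a small negative power of $n$. An aggregate cannot safely follow such a proposal, while the oracle benefits whenever the proposal is right. Each factor of two in this posterior probability contributes order $n^{-1/2}$ to the failure probability.

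The exponent $2/3$ comes from repeating the construction on $n/d$ blocks of dimension $d$. Each block offers the oracle a gain of order $d$ with probability of order $d^{-1/2}$. Some block therefore does so with constant probability when $d\asymp n^{2/3}$.

## 4 Conclusion

For arbitrary estimators of a Gaussian mean, we have determined when the price of aggregation in deviation is $o(n)$, and we have found its exact asymptotic value at high confidence. Two problems remain. When $\rho\to0$, our bounds $n\rho^{2/3}$ and $n\rho^{1/2}$ do not match. Also, the aggregate in Theorem 3(a) comes from a minimax argument, and we give no efficient algorithm for it.

## Appendix A. Proof of Theorem 1

Fix $\theta$. Define
$$
R_k(t)=E|G_k(\theta+\sqrt t\,\xi)-\theta|^2,\qquad D_k=|G_k(Y)-\theta|^2-\ell_\theta(Y),\qquad B=4L'/h .
$$
Since $M/\delta\ge4$, we have $3<L'\le2.5\log(M/\delta)$. Hence $\rho\le1$ gives $nh^2\le\delta^2\le1/4$.

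**Step 1: Exponential weights.** We recall the argument of [4]. Fix $g_0,\dots,g_M$, and let $V\sim N(\theta,s^2I_n)$ with $s^2\le1/h$. Put $\bar g=\sum_jw_jg_j$ and $\Delta=\sum_jw_j|g_j-\bar g|^2$, with the weights of Algorithm 1. Then $\operatorname{div}_V\bar g=h\Delta/2$, and Stein's formula gives
$$
E|\bar g-\theta|^2=E\Big[\sum_jw_j|g_j-V|^2-(1-s^2h)\Delta\Big]-ns^2 .
$$
The weights minimize $\sum_jw_j|g_j-V|^2+(4/h)\mathrm{KL}(w\|\pi)$. Comparing with point masses yields
$$
E|\bar g-\theta|^2\le\min_{0\le j\le M}\Big\{|g_j-\theta|^2+\frac4h\log\frac1{\pi_j}\Big\}.\tag{1}
$$

**Step 2: One step from a cleaner observation.** For the analysis only, run $G_{k+1}$ at $y=\theta+\sqrt{1-h}\,\xi$. Then $y'\sim N(\theta,I_n)$ and
$$
V-\theta=\sqrt{1-h}\,\xi-\frac{1-h}{\sqrt h}Z .
$$
This vector is uncorrelated with $y'$. So $V$ is independent of $(y',g_0,\dots,g_M)$, and its covariance is $\frac{1-h}hI_n$. We can therefore apply (1) conditionally on these variables.

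The projection does not increase the loss when $|y-\theta|\le2\sqrt n$. Otherwise the loss after projection is at most $4|\xi|^2$. Since $\operatorname{Var}|\xi|^2=2n$,
$$
4E\big[|\xi|^2;\ |\xi|^2>4n\big]\le4\cdot\frac43\cdot\frac{2n}{3n}<4 .
$$
Using $\log(1/\pi_0)\le2\alpha$ and $\min\{a,b+B\}=a-(a-b-B)_+$, we obtain
$$
R_{k+1}(1-h)\le R_k(1)-E(D_k-B)_++\frac\delta h+4.\tag{2}
$$

**Step 3: Restoring the noise level.** The $\chi^2$ divergence of $N(\theta,(1-h)I_n)$ from $N(\theta,I_n)$ is
$$
(1-h^2)^{-n/2}-1\le(1-nh^2)^{-1/2}-1\le nh^2 .
$$
Also $|G_{k+1}(Y)-\theta|^2\le8n+2|\xi|^2$, which has $L^2$ norm at most $12n$. By Cauchy–Schwarz,
$$
|R_{k+1}(1)-R_{k+1}(1-h)|\le12n^{3/2}h.\tag{3}
$$

**Step 4: Telescoping.** Combine (2) and (3), and average over $0\le k<K$. Since $R_0(1)=n$ and $n/K\le n^{3/2}h$,
$$
E(\mathcal E-B)_+\le13n^{3/2}h+\frac\delta h+4 .
$$
Markov's inequality gives
$$
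P(\mathcal E>2B)\le\frac{13\delta}{36}+\frac\delta{4L'}+\frac h{L'}\le\delta .
$$
Finally, $2B=24n^{3/4}\sqrt{L'/\delta}\le38n\sqrt\rho$. ∎

## Appendix B. Proof of Theorem 2

For a Poisson process $\Pi$ of constant intensity $\lambda$, we use the Mecke formula and the second moment formula [17]:
$$
E\sum_{c\in\Pi}F(\Pi,c)=\lambda\int EF(\Pi\cup\{c\},c)\,dc,\qquad
E\Big|\sum_{c\in\Pi}\psi(c)\Big|^2=\lambda\int|\psi|^2+\Big|\lambda\int\psi\Big|^2 .
$$
Here $F$ is nonnegative and $\psi$ is bounded and vector-valued.

**Step 1: A Poisson experiment.** Let $\mathbb B$ be the centered ball of radius $2\sqrt d$ in $\mathbb R^d$, and let $\varphi$ be the standard Gaussian density conditioned on $\mathbb B$. Let $\lambda$ be the value of $\varphi$ at radius $\sqrt d$. For $c\in\mathbb B$, put
$$
U(c)=\frac{|c|^2-d}2,\qquad w(c)=\frac{\varphi(c)}\lambda=e^{-U(c)} .
$$
If $c$ has density $\varphi$, the density of $U(c)/\sqrt d$ converges uniformly to $e^{-t^2}/\sqrt\pi$, by the local limit theorem for $\chi^2_d$. Thus, for all large $d$ and with $c_0=1/200$,
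$$
\text{the density of }U\text{ is at most }d^{-1/2}\text{ everywhere, and at least }c_0d^{-1/2}\text{ on }[0,2\sqrt d].\tag{4}
$$

For $b=1,\dots,k$, independently draw $X_b\sim\varphi$ and a Poisson process $\Pi_b$ of intensity $\lambda$ on $\mathbb B$. The observation is the collection of unlabeled sets $\omega=(\Pi_b\cup\{X_b\})_b$, and the target is $X=(X_b)_b$. For any interval $I$,
$$
E\,\#\{c\in\Pi_b:U(c)\in I\}=E\big[e^{U(X_b)};\ U(X_b)\in I\big].\tag{5}
$$
Given candidates $g_j(\omega)\in\mathbb R^{kd}$, say that a rule $\hat g$ *fails* if
$$
|\hat g(\omega)-X|^2>\kappa\min_j|g_j(\omega)-X|^2+x .
$$

**Lemma 1.** *Let $k\le d$ and $kd\le n$. Suppose that every rule fails with probability at least $p>0$. Then there are $M$ candidates on $\mathbb R^n$ for which every aggregate satisfies*
$$
\sup_\theta P_\theta\big(|\hat f-\theta|^2>\kappa\,\ell_\theta(Y)+x\big)>p/2 .
$$

*Proof.* For each block $b$, draw an unordered codebook $\mathcal C_b$ of $N$ independent uniform points in a cube $Q\subset\mathbb R^d$ of volume $N/\lambda$. Choose $\theta_b$ uniformly from $\mathcal C_b$. Set the remaining $n-kd$ coordinates of $\theta$ to zero. On the $k$ blocks define
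$$
f_j(y)=y+g_j\big(((\mathcal C_b-y_b)\cap\mathbb B)_b\big),
$$
and set the remaining coordinates of $f_j$ to zero.

Put $X_b=\theta_b-Y_b$. Condition on the event that $X_b\in\mathbb B$ and $Y_b+\mathbb B\subset Q$ for every $b$. As $N\to\infty$, its probability tends to
$$
P(\chi_d^2\le4d)^k\ge1-\frac{2k}{9d}\ge\frac79 .
$$
Under this conditioning, the $X_b$ are independent with density $\varphi$ and are independent of $Y$. The other codewords in $Y_b+\mathbb B$, translated by $-Y_b$, form a binomial process independent of $(X,Y)$. This process converges in total variation to $\Pi_b$. The codewords outside $Y_b+\mathbb B$ can be simulated from $Y$ and the number of codewords inside.

Hence the Bayes failure probability, averaged over codebooks, is at least $7p/9-o(1)$. The Bayes rule can be chosen measurably in the codebooks, since the posterior has finite support. For large $N$, some fixed codebooks therefore have Bayes failure probability greater than $p/2$. ∎

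**Step 2: The candidates.** Take $\kappa=1$ and $x=d/10$. Let $\gamma\le1$ be a sufficiently small absolute constant, and suppose that $u$ satisfies
$$
u\ge1,\qquad\frac{ku}{\sqrt d}\le\gamma,\qquad\frac{ke^u}{\sqrt d}\le\gamma M.\tag{6}
$$
Call a point *inner* if $U\le0$, *middle* if $0<U\le u$, and *outer* if $U>u$. By (4), the last two zones have $\varphi$-probabilities
$$
c_0u/\sqrt d\le p_{\rm mid}\le u/\sqrt d,\qquad p_{\rm out}\ge c_0 .
$$

In each block, let $g_1$ return the inner point closest to the origin, or zero if there is none. If $\omega$ has at most $M-1$ middle points in total, assign one further candidate to each. That candidate agrees with $g_1$, except that it returns the middle point in that point's block. All unassigned candidates equal $g_1$.

Fix a rule $\hat g$. By conditioning on its random seed, we may take it to be deterministic. Let $\mathsf F(\omega,X)$ be its failure event, and let $p$ be the probability of this event. Steps 3–6 prove that, for an absolute constant $c_1\in(0,1]$,
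$$
p\ge c_1\,ku/\sqrt d.\tag{7}
$$

**Step 3: Two explanations of one observation.** Consider a modified experiment. Choose a block $J$ uniformly. In that block, draw $X_J$ from $\varphi$ conditioned on the outer zone. Add to the block an independent point $A$, drawn from $\varphi$ conditioned on the middle zone. Call the resulting observation $\omega^*$. Let $X'$ be $X$ with $X_J$ replaced by $A$.

Let $H$ be the event that all of the following hold:

- No $X_b$ with $b\ne J$ is middle.
- The processes $\Pi_b$ contain no inner point.
- They contain at most $M-2$ middle points in total.
- The sum of $w(c)$ over those middle points is at most $1$.

By (4)–(6) and Markov's inequality, these conditions fail with probabilities at most $\gamma$, $\gamma$, $2\gamma$ and $\gamma$, respectively. Thus $P(H)\ge1-5\gamma$.

Let $O$ be $X$ with every block that is not outer set to zero. Let $O'$ be $O$ with block $J$ also set to zero. Regard $A$ as a vector supported on block $J$. On $H$,
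$$
X=g_1+O,\qquad X'=g_1+A+O',
$$
and $g_1+A$ is one of the candidates at $\omega^*$.

**Step 4: The outer points cannot be predicted.** We show that every unit vector $e=e(\omega^*)$ satisfies
$$
P\big(\max\{|\langle e,O\rangle|,|\langle e,O'\rangle|\}>\sqrt d/100\big)\le C\sqrt\gamma,\tag{8}
$$
where $C$ is absolute.

Condition on $X_b$ being outer. By the Mecke formula, the law of $\Pi_b\cup\{X_b\}$ has density
$$
W_b=\frac1{p_{\rm out}}\sum_{c\text{ outer}}w(c)
$$
with respect to the Poisson law. Under the Poisson law, $W_b$ has mean one and variance
$$
v=\frac\lambda{p_{\rm out}^2}\int_{\rm outer}w^2\le\frac1{c_0^2\sqrt d}.
$$
So the two laws are within total variation distance $\sqrt v$. By Chebyshev's inequality, $P(W_b<1/2)\le\frac12\cdot4v=2v$ under the law of $\Pi_b\cup\{X_b\}$.

Given this set, $X_b$ equals an outer point $c$ with probability $w(c)/(p_{\rm out}W_b)$. Let $\mu_b$ and $\Sigma_b$ be the mean and second moment matrix of this conditional law. Change to the Poisson law, bound $1/W_b$ by $2$, and use the second moment formula. Rotational symmetry and $|c|^2\le4d$ give
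$$
E\big[|\mu_b|^2;W_b\ge\tfrac12\big]\le8dv,\qquad
E\big[\|\Sigma_b\|_F^2;W_b\ge\tfrac12\big]\le32(d^2v+d).
$$

Now condition on $J$, on $A$, on which blocks are outer, and on all the sets $\Pi_b\cup\{X_b\}$. This fixes $e$ and leaves the outer $X_b$ independent. The conditional second moments of $\langle e,O\rangle$ and $\langle e,O'\rangle$ are both at most
$$
\sum_{b\text{ outer}}|\mu_b|^2+\Big(\sum_{b\text{ outer}}\|\Sigma_b\|_F^2\Big)^{1/2}.
$$
The probability in (8) is therefore at most
$$
2kv+2\cdot10^4\Big(8kv+\sqrt{32kv+32k/d}\Big).
$$
Since $kv\le\gamma/c_0^2$ and $k/d\le\gamma$, this proves (8).

**Step 5: The rule fails under one explanation.** Write $\hat g(\omega^*)=g_1+te$, with $t\ge0$ and $|e|=1$. Suppose that $H$ holds and that both inner products in (8) are at most $\sqrt d/100$ in absolute value.

If the rule does not fail for $X$, comparison with $g_1$ gives $t^2-2t\langle e,O\rangle\le d/10$. Hence $t\le\sqrt d/3$. Since $|A|\ge\sqrt d$ and $A\perp O'$, the excess of the rule over $g_1+A$ at $X'$ is
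$$
|te-A|^2-2t\langle e,O'\rangle\ge\frac{4d}9-\frac d{150}>\frac d{10}.
$$
So the rule fails for $X'$. Consequently,
$$
P\big(H\cap\mathsf F(\omega^*,X)\big)+P\big(H\cap\mathsf F(\omega^*,X')\big)\ge1-5\gamma-C\sqrt\gamma.\tag{9}
$$

**Step 6: Returning to the original experiment.** The point $A$ has density $\lambda w/p_{\rm mid}$ on the middle zone. The Mecke formula gives
$$
kp_{\rm mid}p_{\rm out}\,P\big(H\cap\mathsf F(\omega^*,X)\big)
=E\Big[1_{\mathsf F(\omega,X)}\sum_{b:X_b\text{ outer}}\ \sum_{c\in\Pi_b\text{ middle}}w(c)1_{H_{b,c}}\Big].
$$
The right side refers to the original experiment, and $H_{b,c}$ is the event $H$ with $J=b$ after $c$ is deleted from $\Pi_b$. If some $H_{b,c}$ holds, the total weight of the middle points is at most $1+w(c)\le2$. The right side is thus at most $2p$.

For the second term of (9), keep only the first condition in $H$. Then replace $\Pi_J\cup\{X_J\}$ by $\Pi_J$, at a total variation cost of at most $\sqrt v$. Given $J$, the resulting pair $(\omega^*,X')$ has the original law conditioned on $X_J$ being middle. The events that $X_b$ is the only middle target are disjoint for different $b$. Hence
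$$
P\big(H\cap\mathsf F(\omega^*,X')\big)\le\frac p{kp_{\rm mid}}+\sqrt v .
$$
Insert both bounds into (9) and use $\sqrt v\le\sqrt\gamma/c_0$. For small enough $\gamma$, we get $(2/c_0+1)\,p\ge kp_{\rm mid}/2$. This proves (7).

**Step 7: Choice of parameters.** First let $n^{-1/2}\le\delta\le\delta_0$. Put $L=\log(M/\delta)$, $a=2\delta/c_1$, and
$$
d=\Big\lfloor\min\Big\{n,\Big(\frac{nL}{4a}\Big)^{2/3}\Big\}\Big\rfloor,\qquad k=\lfloor n/d\rfloor,\qquad u=\frac{a\sqrt d}k .
$$
Choose $\delta_0$ so small that $L\ge8$ and $2\sqrt{\delta_0}/c_1\le\gamma$. Then $a\le\gamma$ and $d\ge\lfloor n^{2/3}\rfloor$. Since $n/(2d)\le k\le n/d$, for large $n$ we have
$$
1\le\min\{a\sqrt n,L/8\}\le u\le L/2,\qquad
\frac{ke^u}{\sqrt d}=\frac{ae^u}u\le\frac2{c_1}\sqrt{\delta M}\le\gamma M .
$$
Thus (6) holds, and (7) gives $p\ge2\delta$. By Lemma 1,
$$
\mathcal P(n,M,\delta)\ge d/10\ge c\,n\min\{1,\rho^{2/3}\}.
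$$
For $\delta<n^{-1/2}$, note that the price is nonincreasing in $\delta$ and that $\rho\ge1$ at $\delta=n^{-1/2}$. ∎

## Appendix C. Proof of Theorem 3

Steps 1–3 prove part (a), and Step 4 proves part (b). Put
$$
s=\sqrt{32n\log(n/\delta)},\qquad\tau=E(|\chi_n^2-n|-s)_+,\qquad x=(1-1/M)n+5s .
$$
The hypothesis of (a) gives $6\le s\le n$. We use the bound $P(|\chi^2_n-n|>s)\le2e^{-s^2/(8n)}$, valid for $s\le n$ [18]. With Cauchy–Schwarz, it yields $\tau\le2\sqrt n\,(\delta/n)^2$.

**Step 1: Posterior noise vectors rarely have a large negative inner product.** Fix a finitely supported prior $\nu$ on $\theta$. Given $Y$, let $\theta^1,\theta^2,\theta^3$ be independent posterior draws. Write
$$
\xi^l=Y-\theta^l,\qquad S_l=|\xi^l|^2,\qquad R=\langle\xi^1,\xi^2\rangle,\qquad\bar\xi=E[\xi^1\mid Y].
$$
Each $S_l$ has the $\chi_n^2$ law.

Let $\phi$ be the standard Gaussian density and $p_Y$ the density of $Y$. The joint density of $(\theta^1,\dots,\theta^r,Y)$ is
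$$
p_Y(y)^{1-r}\prod_{l\le r}\nu(\theta^l)\phi(y-\theta^l).
$$
Its logarithmic gradient in $y$ is $(r-1)\bar\xi-\sum_{l\le r}\xi^l$.

Let $F=F(\theta^1,\theta^2)$ be bounded. Integrate by parts in $y$, using the fields $F\xi^1$ and $F\xi^2$ with $r=2$, and the field $F\xi^3$ with $r=3$. Gaussian decay removes the boundary terms, and we obtain
$$
E\big[F(n-S_l-R+\langle\xi^l,\bar\xi\rangle)\big]=0\qquad(l=1,2),
$$
$$
E\big[F(n-S_3-\langle\xi^1+\xi^2,\bar\xi\rangle+2|\bar\xi|^2)\big]=0 .
$$
Add these three identities and substitute $D=|\theta^1-\theta^2|^2=S_1+S_2-2R$. This gives
$$
E\big[F(D-2n+2|\bar\xi|^2)\big]=E\big[F\,\{2(S_1-n)+2(S_2-n)+(S_3-n)\}\big].
$$
Taking $F=1\{D>2n+5s\}$ shows that $E(D-2n-5s)_+\le5\tau$. Since $-2R\le D-2n+|S_1-n|+|S_2-n|$, it follows that $E(-2R-7s)_+\le7\tau$. In particular,
$$
E(-R-4s)_+\le4\tau.\tag{10}
$$

**Step 2: A good aggregate for each prior.** Condition on $Y=y$. Put $z=\theta-y$ and $g_j=f_j(y)-y$, and define
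$$
\tau_1=E[(S_1-n-s)_+\mid y],\qquad\tau_2=E[(-R-4s)_+\mid y].
$$
Let $g$ range over the convex hull of the support of $z$. Let $q$ range over functions with $q_j(z)\ge0$ and $\sum_jq_j(z)\le1$. By the finite-dimensional minimax theorem,
$$
\min_gE\Big[\big(|g-z|^2-\min_j|g_j-z|^2-x\big)_+\,\Big|\,y\Big]
=\max_q\min_gE\Big[\sum_jq_j(z)\big(|g-z|^2-|g_j-z|^2-x\big)\Big|\,y\Big].\tag{11}
$$

Fix $q$. Write $m_j=E[q_j\mid y]$, $b_j=E[q_jz\mid y]$, $m=\sum_jm_j$ and $b=\sum_jb_j$. Omit the indices with $m_j=0$. If $m=0$, the value is zero. Otherwise choose $g=b/m$. The value is then at most
$$
\sum_j\frac{|b_j|^2}{m_j}-\frac{|b|^2}m-xm
=\sum_j\frac{|b_j|^2}{m_j}\Big(1-\frac{m_j}m\Big)-\frac1m\sum_{i\ne j}\langle b_i,b_j\rangle-xm.\tag{12}
$$
Cauchy–Schwarz gives
$$
|b_j|^2/m_j\le(n+s)m_j+E[q_j(|z|^2-n-s)_+\mid y].
$$
Since $\sum_jm_j^2\ge m^2/M$, the first sum on the right of (12) is at most $(n+s)(1-1/M)m+\tau_1$. For independent posterior copies $z^1,z^2$ of $z$,
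$$
-\sum_{i\ne j}\langle b_i,b_j\rangle=E\Big[-R\sum_{i\ne j}q_i(z^1)q_j(z^2)\,\Big|\,y\Big]\le4sm^2+\tau_2 .
$$
So (12) is at most $\tau_1+\tau_2/m$. Its left side is also at most $\tau_1+2nm$. Therefore (11) is at most $\tau_1+\sqrt{2n\tau_2}$.

Choose a measurable minimizer $g(y)$ in (11), and set $\hat f(y)=y+g(y)$. By (10) and Jensen's inequality,
$$
\int E_\theta(\mathcal E-x)_+\,d\nu(\theta)\le\tau+\sqrt{8n\tau}\le6\delta.\tag{13}
$$

**Step 3: One aggregate for all signals.** Let $\theta_1,\theta_2,\dots$ be dense in $\mathbb R^n$. The loss $(\mathcal E-x)_+$ is convex in $\hat f$. By (13) and the separating hyperplane theorem, for each $i$ there is an estimator $\hat f_i$ with
$$
E_\theta(\mathcal E-x)_+\le6\delta+1/i\qquad\text{for }\theta\in\{\theta_1,\dots,\theta_i\}.
$$
The bound at $\theta_1$ shows that $(\hat f_i)$ is bounded in $L^2$ of the measure $(1+\ell_{\theta_1})^{-1}dP_{\theta_1}$. This measure is equivalent to Lebesgue measure. By weak compactness and Mazur's lemma, there are convex combinations of $\{\hat f_r:r\ge i\}$ that converge almost everywhere, along a subsequence of $i$, to an estimator $\hat f$.

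Convexity and Fatou's lemma give $E_\theta(\mathcal E-x)_+\le6\delta$ for $\hat f$ at every $\theta_i$. The loss and the Gaussian density are continuous in $\theta$, so a second use of Fatou's lemma extends this bound to every $\theta$. Thus
$$
P_\theta(\mathcal E>x+s)\le6\delta/s\le\delta .
$$
Since $6\sqrt{32}<34$, part (a) follows.

**Step 4: The matching lower bound.** Fix an integer $r\ge2$ and $\eta\in(0,1)$, and suppose that $M\ge r$. Use the Poisson experiment of Appendix B with $k=1$ and $d=n$. Consider the shell
$$
\mathcal S=\big\{c:\ \tfrac12\log n-1\le U(c)\le\tfrac12\log n\big\}.
$$
If $\omega$ has exactly $r$ points $a_1,\dots,a_r$ in $\mathcal S$, let the first $r$ candidates return these points. All candidates not defined in this way return zero.

For large $n$, (4) gives $P(X\in\mathcal S)\ge c_0/\sqrt n$. By (4) and (5), the number of Poisson points in $\mathcal S$ has mean between $c_0/e$ and $1$. Thus, with probability at least $c(r)/\sqrt n$ for some $c(r)>0$, the shell contains exactly $r$ points and one of them is $X$.

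Given this event, the directions of these points are independent and uniform, and their squared norms are $n+O(\log n)$. So, with conditional probability tending to one,
$$
|a_i-a_j|^2>2(1-\eta)n\qquad\text{for all }i\ne j .
$$
Every vector $\hat g$ then satisfies
$$
\max_j|\hat g-a_j|^2\ge\frac1{2r^2}\sum_{i,j}|a_i-a_j|^2>(1-\eta)\Big(1-\frac1r\Big)n .
$$

Given $\omega$ and $X\in\mathcal S$, the Mecke formula shows that $X=a_j$ with probability proportional to $w(a_j)$. The weights in the shell differ by a factor of at most $e$, so each of these probabilities is at least $1/(er)$. The oracle loss is zero in every case.

It follows that, for every $\kappa\ge1$, every rule fails at level $(1-\eta)(1-1/r)n$ with probability at least $c'(r)/\sqrt n$, where $c'(r)>0$. Since $\delta\sqrt n\to0$, Lemma 1 gives
$$
\mathcal P(n,M,\delta)\ge(1-\eta)(1-1/r)\,n
$$
for all large $n$. Apply this with $r=\min\{M,r_0\}$ for a fixed $r_0$, and then let $r_0\to\infty$ and $\eta\to0$. Together with part (a), which remains valid for $\kappa\ge1$, this proves part (b). ∎
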